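# Global *F* measure maximization via weighted maximum likelihood for nearly separable log-concave target classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Dimitroff et al. (2015) maximize the expected $F_\beta$ measure by gradient steps on a log-likelihood with adaptive weights. Their convergence argument is local, and they leave the global maximum open. We show that their iteration finds it in a nonparametric family where the logistic model is misspecified and the Bayes classifier need not be linear. We assume that the features have a log-concave density, that the target class is the minority and also has a log-concave density, and that some linear classifier has $F_\beta\ge 1-c_\beta$. The constant $c_\beta>0$ is small and depends only on $\beta$. Started from the rescaled maximum likelihood solution on standardized features, the iteration comes within $O(\varepsilon)$ of the best linear classifier in $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps, whatever the dimension $d$ and the target frequency $\pi$. It needs $\tilde O(d/(\pi\varepsilon^2))$ examples. If either log-concavity assumption, or the bound on the optimum, is removed, no statistical query algorithm maximizes $F_{1/2}$ to this accuracy with resources polynomial in $d$ and $1/\varepsilon$.

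## 1 Introduction and related work

The $F$ measure is the usual criterion for a classifier whose class of interest is rare. We use the parametrization
$$F_\beta=(\beta/\text{Precision}+(1-\beta)/\text{Recall})^{-1},\qquad \beta\in(0,1).$$

When a linear model is misspecified, moving its acceptance threshold does not in general maximize $F_\beta$. The hyperplane must also be rotated. Dimitroff et al. (2015) rotate it by reweighting the examples between gradient steps on the log-likelihood. Each step ascends the expected $F_\beta$, which is not concave, and they name the search for its global maximum as a topic for further work.

Some assumption on the labels is needed here. With arbitrary labels, matching the error of the best linear classifier up to $\varepsilon$ has statistical query complexity $d^{\mathrm{poly}(1/\varepsilon)}$, even for Gaussian features (Diakonikolas et al. 2021).

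The main statement of this article is that convexity of the target class removes this obstacle for nearly separable problems. Suppose that the features are log-concave, both overall and within a minority target class, and that the best linear $F_\beta$ is at least $1-c_\beta$. Then the weighted likelihood iteration reaches that value up to any prescribed $\varepsilon$ in polynomial time. The constant $c_\beta$ does not depend on $\varepsilon$, so the final gap can be arbitrarily small compared with the loss of the best linear classifier. The same holds for the misclassification error.

With log-concave features, the assumption on the target class covers any convex concept, and one class against the rest in a multi-class maximum entropy model. It also survives the deletion of features, a standard cause of misspecification.

The article is organized as follows. Sections 2 and 3 introduce the model and the performance measure. Section 4 contains the geometric result on which the rest depends. Section 5 relates it to the weights, and Sect. 6 gives the algorithm and the main theorem. Section 7 shows that thresholds and fixed class weights do not suffice, and that the assumptions cannot be dropped. Section 8 concludes.

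**Related work** The expected $F$ measure was used for training by Jansche (2005). Parambath et al. (2014) and Koyejo et al. (2014) reduce $F_\beta$ to a weighted error, and we use this reduction. It leaves open how to minimize that error over linear classifiers. Bao and Sugiyama (2020) and Mao et al. (2025) design surrogate objectives with calibration or consistency guarantees. These do not give a polynomial-time method for finding the best member of a misspecified linear class.

For log-concave features and arbitrary labels, polynomial-time methods approximate the optimal error up to a factor (Awasthi et al. 2017). Diakonikolas et al. (2026) and Zheng (2026) are recent treatments of agnostic learning under general log-concave marginals. The optimum itself is attainable under bounded noise, by descent on a sigmoid loss (Diakonikolas et al. 2020), but there the Bayes classifier is linear. The approximate guarantee for logistic regression that we use as a start follows Frei et al. (2021). Ji et al. (2022) also follow logistic regression by a local second phase.

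The closest exact results for a nonlinear Bayes classifier require symmetry. Anderson and Bahadur (1962) describe the optimal linear classifiers for two Gaussian classes. For a centrally symmetric log-concave law, the halfspaces of mass at most $\alpha\le1/2$ form a convex set (Meyer and Reisner 1991; Lagoa et al. 2005). Our target class need not be symmetric, and its complement need not be log-concave.

The smoothing by a sigmoid is that of Horowitz (1992). The gradient inequality we prove is of the kind called weak quasi-convexity by Hardt et al. (2018). Our lower bounds use the hidden direction method of Diakonikolas et al. (2017).

## 2 The maximum entropy model and the data

Examples $(x_i,y_i)$ are independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, with $d\ge2$. The target class is $Y=1$, and throughout
$$0<\pi:=\Pr(Y=1)\le 1/2 .$$
Write $\bar x=(x,1)$ and $\sigma(a)=1/(1+e^{-a})$. For $\lambda=(u,b)\in\mathbb R^{d+1}$, the binary maximum entropy model and its weighted log-likelihood are
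$$p_\lambda(1\mid x)=\sigma(\lambda\cdot\bar x),\qquad l^W(\lambda)=\sum_i w_i\log p_\lambda(y_i\mid x_i).$$
The linear classifier $h_\lambda$ predicts 1 when $\lambda\cdot\bar x>0$.

The data need not follow this model. Let $p$ be the density of $X$ given $Y=1$, let $f$ be the density of $X$ divided by $\pi$, and put $q=f-p$. Thus $\int p=1$ and $\int q\ge1$. Our assumption is

**(LC)** *The functions $f$ and $p$ are log-concave.*

Marginals of log-concave functions are log-concave (Prékopa 1973). Hence (LC) holds whenever $(X,V)$ has a log-concave density for some unobserved $V$, and $\Pr(Y=1\mid X,V)$ is a log-concave function. Indicators of convex sets, logit and probit links, softmax probabilities, and their products are all such functions.

We call the distribution *regular* if $X$ contains an independent additive $\mathcal N(0,\delta^2I)$ component for some $\delta>0$. Then $p,q,f$ are smooth and positive, with exponentially decaying derivatives. Adding such a component preserves (LC). Regularity is used only in intermediate results, and no constant depends on $\delta$.

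The distribution is in *standard position* if
$$\|\mathbb E[X\mid Y=1]\|\le1,\qquad \tfrac12I\preceq\operatorname{Cov}(X\mid Y=1)\preceq2I .$$

The letters $c,C$ denote positive constants that depend at most on $\beta$ and may change from line to line. We use the following standard facts (see Lovász and Vempala 2007).

* **(F1)** A log-concave probability density $k$ in dimension one or two, with mean $x_0$ and covariance between $cI$ and $CI$, satisfies $k(x_0)\ge c'$ and $k(x)\le C'e^{-c'\|x-x_0\|}$.
* **(F2)** In dimension one, $k$ is at most the reciprocal of its standard deviation, and each side of the mean has mass at least $1/e$.

By (F2) and Chebyshev's inequality, two log-concave laws on the line within total variation $1/10$ have comparable standard deviations. Their means are at most $C$ standard deviations apart.

## 3 The precision/recall trade-off as a weighted error

Measure false negatives and false positives relative to the size of the target class:
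$$N(\lambda)=\int_{\lambda\cdot\bar x\le0}p,\qquad P(\lambda)=\int_{\lambda\cdot\bar x>0}q,\qquad \rho(\lambda)=N(\lambda)+P(\lambda).$$
Then
$$F_\beta(\lambda)=\frac{1-N}{1-\beta N+\beta P}.$$
This function is invariant under positive scaling and continuous on the unit sphere. Let $\lambda^*$ be a unit maximizer and $F^*$ the maximum. Put
$$r=1-F^*,\qquad\theta=\beta F^*,\qquad R=(1-\theta)N+\theta P,\qquad\Delta=R-r .$$
Direct calculation gives
$$F^*-F_\beta=\frac{\Delta}{1-\beta N+\beta P}.\tag{1}$$
So $\lambda^*$ minimizes $R$, with value $r$. We always have $r\le1/2$ in Sects. 4–6, so that $\theta\in[\beta/2,\beta]$. Also $\rho\le C(1-F_\beta)$ whenever $F_\beta\ge1/2$. We call $\lambda$ *accurate* if $\rho(\lambda)\le1/30$.

**Expected $F$ measure:** Let $L$ be a standard logistic variable and let $e_0=(0,\dots,0,1)$. Then
$$p_\lambda(1\mid x)=\mathbb E\,h_{\lambda+Le_0}(x).\tag{2}$$
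Drawing the class from the model therefore amounts to using a random intercept. The expected $F_\beta$ on a training set with $m_+$ target examples is
$$\tilde F_\beta(\lambda)=\frac{\sum_iy_i\,\sigma(\lambda\cdot\bar x_i)}{\beta\sum_i\sigma(\lambda\cdot\bar x_i)+(1-\beta)m_+}.$$

## 4 The shape of the *F* measure near its maximum

In this section the distribution is regular, satisfies (LC) and is in standard position. Write $\mu^\perp$ for the component of $\mu$ orthogonal to $\lambda^*$.

**Proposition 1** *There are $r_0,t_0\in(0,1)$, depending only on $\beta$, with the following property. If $r\le r_0$, then every $\mu$ in*
$$U=\{\mu:\ 1/3\le\mu\cdot\lambda^*\le3,\ \|\mu^\perp\|\le t_0/3\}$$
*is accurate, and satisfies $\|\nabla N(\mu)\|+\|\nabla P(\mu)\|\le C$ and*
$$c\|\mu^\perp\|^2\le\Delta(\mu)\le2\,\mu^\perp\cdot\nabla R(\mu).\tag{3}$$

The point is that $U$ does not shrink with $d$, $\pi$ or $r$.

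*Idea of the proof:* The curvature of $R$ is essentially the rate at which a second moment of the target class grows as we cross the hyperplane. The same moment of the whole population changes slowly. On the optimal hyperplane both classes hold a fixed share of it, but at distance $O(r)$ on the target side the other class has almost disappeared. The moment of the target class must therefore grow by a fixed factor over that distance. Since it is log-concave, it already grows at rate $c/r$ on the hyperplane itself. Every estimate involves only two directions, which is why $d$ plays no role.

For $\lambda=(u,b)$ with $\|u\|=1$ and a unit vector $\nu\perp u$, we use the coordinates $s=\lambda\cdot\bar x$ and $z=\nu\cdot x$. For $k\in\{p,q,f\}$, the corresponding marginals are written $k(s,z)$ and $k(s)$. An accurate $\lambda$ has $u\ne0$, because constant classifiers have $\rho\ge1$.

**Lemma 1** *If $\lambda$ is accurate and $\|u\|=1$, then for every $\nu$:*

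1. *$|b|\le C$;*
2. *$f(s,z)\le Ce^{C|s|-c|z|}$ for all $(s,z)$;*
3. *$f(s,z)\ge c$ on a disc of constant radius $c_1\le1$ centred at a point $(0,z_0)$ with $|z_0|\le C$;*
4. *$p(s_1,z_1)\ge c$ at a point with $c\le s_1\le C$ and $|z_1|\le C$.*

*Proof* The function $f\mathbb 1_{s>0}$ is log-concave, and its $L^1$ distance from $p$ is $\rho$. After normalization, its planar marginal thus has covariance between $cI$ and $CI$, and a mean $(s',z')$ within $C$ of $(b,0)$. By (F1),
$$f(s',z')\ge c,\qquad f(s')\ge c,\qquad f(s,z)\le Ce^{-c|s-s'|-c|z|}\quad(s\ge0).\tag{4}$$
Since $f(s)$ is bounded on $s>0$, we have $s'\ge c$. Log-concavity gives, for $t<s'$,
$$f(t)\le f(s')/e\quad\Longrightarrow\quad\int_{-\infty}^tf(s)\,ds\le(s'-t)f(t).\tag{5}$$
The mass of $f$ on $s<0$ is at least $\int q-P\ge0.9$. If $s'$ were large, (4) and (5) with $t=0$ would bound it by $Cs'e^{-cs'}$. Hence $s'\le C$. This proves item 1, and item 2 for $s\ge0$.

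For $s<0$, write $(0,z'')=a(s,z)+(1-a)(s',z')$, where $1/a=1+|s|/s'$. Log-concavity and (4) give $f(s,z)\le(Ce^{-c|z''|})^{1/a}$. As $|z''|/a\ge|z|-C|s|$, item 2 follows.

By item 2, the mass of $f$ on $s<-c_2$ is at least $1/2$ for a small constant $c_2$. Then (5) gives $f(-c_2)\ge c$. So each of the lines $s=-c_2$ and $s=s'$ carries mass at least $c$. By item 2 and log-concavity, each contains an interval of length $c$, inside $|z|\le C$, on which $f\ge c$. The same bound holds on the convex hull of these intervals, which contains the required disc.

For item 4, take the mean of $p(s,z)$ and use (F1). The bound $s_1\ge c$ follows from (F2), since $N\le1/30<1/e$. □

For $v\in\mathbb R^{d+1}$, define the one-sided section moment and its rate of change by
$$I_k(\lambda,v)=\frac1{\|u\|}\int_{\lambda\cdot\bar x=0}(v\cdot\bar x)_+\,k(x)\,dx,\qquad J_k(\lambda,v)=-\frac d{dt}I_k(\lambda+tv,v)\Big|_{t=0},$$
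where the integral is with respect to surface measure. Then
$$v\cdot\nabla N=I_p(\lambda,-v)-I_p(\lambda,v),\qquad v\cdot\nabla P=I_q(\lambda,v)-I_q(\lambda,-v).\tag{6}$$

**Lemma 2** *Let $\lambda$ be accurate, $1/4\le\|\lambda\|\le4$ and $\|v\|=1$. At $(\lambda,v)$:*

1. *$I_f\le C$, $|J_f|\le C$ and $J_p\ge-C$;*
2. *for each $\gamma>0$ there is $c_\gamma>0$ such that $I_p,I_q\ge\gamma$ and $\rho\le c_\gamma$ imply $J_p\ge c_\gamma/\rho$.*

*Proof* By Lemma 1(1), rescaling to $\|u\|=1$ changes $I$ and $J$ by factors between $c$ and $C$. Choose $\nu$ so that $v\cdot\bar x=\kappa s+\ell(z)$ with $\ell(z)=a_0+a_1z$. All three coefficients are bounded by $C$. For small $t$,
$$I_k(\lambda+tv,v)=\frac1{(1+t\kappa)^2}\int\ell_+(z)\,k\Big(\frac{-t\ell(z)}{1+t\kappa},z\Big)dz .$$
Lemma 1(2) gives $I_f\le C$. Differentiating, we get
$$J_k=A_k'(0)+2\kappa I_k,\qquad\text{where } A_k(s)=\int\ell_+(z)^2k(s,z)\,dz.\tag{7}$$

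Let $k\in\{p,f\}$, and suppose that $k(s_1,z_1)\ge c$ with $|z_1|\le C$. For $|s|\le1$, the tangent inequality for $\log k$ at $(s,z)$ reads
$$(s_1-s)\,\partial_sk+(z_1-z)\,\partial_zk\ \ge\ k\log\frac{k(s_1,z_1)}k\ \ge\ -Ck .$$
Multiply by $\ell_+^2$, integrate by parts in $z$, and use Lemma 1(2). The result is
$$(s_1-s)A_k'(s)\ge-C .$$
The point in Lemma 1(4) gives $A_p'(0)\ge-C$. The points $(\pm c_1,z_0)$ give
$$|A_f'(s)|\le C\qquad(|s|\le c_1/2).\tag{8}$$
With (7), this proves item 1.

For item 2, the Cauchy–Schwarz inequality gives $A_p(0),A_q(0)\ge\gamma':=c\gamma^2$. Let $K$ be a large constant, and suppose $K\rho\le c_1/2$. Since $\int_0^\infty q(s)\,ds\le\rho$, some $t\in(0,K\rho]$ has $q(t)\le1/K$. By Cauchy–Schwarz and Lemma 1(2), $A_q(t)\le C/\sqrt K$. From $A_p=A_f-A_q$ and (8),
$$A_p(t)\ge A_p(0)+\gamma'-CK\rho-C/\sqrt K\ge A_p(0)+\gamma'/2,$$
where we first choose $K$ large and then $\rho$ small, both in terms of $\gamma$.

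The function $\ell_+^2$ is log-concave, so $A_p$ is log-concave by Prékopa's theorem. As $A_p(0)\le C$,
$$A_p'(0)\ge\frac{A_p(0)}t\log\frac{A_p(t)}{A_p(0)}\ge\frac{\gamma'\log(1+c\gamma')}{K\rho}.$$
For small $\rho$ this dominates the bounded term in (7). □

*Proof of Proposition 1* Fix a unit vector $v\perp\lambda^*$. Put $\lambda_t=\lambda^*+tv$ and $\varphi(t)=R(\lambda_t)$. By (6) and Lemma 2(1), $\rho(\lambda_t)\le C(r+t)$ for as long as $\lambda_t$ is accurate and $t\le1$. By continuity, both properties hold on $[0,t_0]$ if $r_0,t_0$ are small.

Define
$$D_+(t)=I_p(\lambda^*,v)-I_p(\lambda_t,v),\qquad D_-(t)=I_p(\lambda_t,-v)-I_p(\lambda^*,-v).$$
Then $D_\pm'(t)=J_p(\lambda_t,\pm v)\ge-C$. Write $R=N+\theta(P-N)$. By (6), the second derivative of $P-N$ along the ray is $-J_f(\lambda_t,v)-J_f(\lambda_t,-v)$, which is bounded. Since $\varphi'(0)=0$,
$$\varphi''(t)\ge-C,\qquad\varphi'(t)\ge\max\{D_+(t),D_-(t)\}-Ct.\tag{9}$$

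We claim that for a constant $\gamma>0$ and some $v'\in\{v,-v\}$,
$$I_p(\lambda^*,v')\ge4\gamma,\qquad I_q(\lambda^*,v')\ge4\gamma.\tag{10}$$
Use the coordinates of Lemma 2 at $\lambda^*$. Stationarity of $R$ in the directions $e_0$ and $v$ gives
$$(1-\theta)p(0)=\theta q(0),\qquad(1-\theta)\int\ell(z)\,p(0,z)\,dz=\theta\int\ell(z)\,q(0,z)\,dz .$$
The first identity and Lemma 1(3) show that $p(0),q(0)\ge c$. By the second, we can choose the sign of $v'$, and hence of $\ell$, so that both integrals are nonnegative.

Orthogonality of $v'$ to $\lambda^*$ implies $a_0^2+a_1^2\ge1$. By Lemma 1(2), the mass of $f(0,\cdot)$ on $\{|\ell|\le a\}$ therefore tends to zero with $a$, uniformly. It follows that $\int|\ell|\,p(0,z)\,dz\ge c$, and likewise for $q$. At least half of each integral comes from $\ell_+$. This proves (10).

Let $D$ be the one of $D_\pm$ that corresponds to $v'$. For small $t_0$ we have $D\ge-\gamma$ on $[0,t_0]$, and $I_f(\lambda_t,v')$ changes there by at most $\gamma$. Until $D$ reaches $\gamma$, both $I_p(\lambda_t,v')$ and $I_q(\lambda_t,v')$ thus stay above $\gamma$. For small $r_0,t_0$, Lemma 2(2) then gives $D'(t)\ge c/(r+t)$. Once $D$ has reached $\gamma$, it stays above $\gamma-Ct$. In both cases (9) yields
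$$\varphi'(t)\ge c\min\{1,t/r\}-Ct .$$

Now $t\le\max\{r_0,t_0\}\min\{1,t/r\}$. After decreasing $r_0,t_0$ once more, we have $\varphi'(t)\ge(1+C)t$, with $C$ the constant in (9). Consequently
$$t^2/2\le\varphi(t)-\varphi(0)\le t\varphi'(t)+Ct^2/2\le2t\varphi'(t).$$
Every $\mu\in U$ equals $(\mu\cdot\lambda^*)\lambda_t$ for some $v$ and $t=\|\mu^\perp\|/(\mu\cdot\lambda^*)\le t_0$. Moreover $\mu^\perp\cdot\nabla R(\mu)=t\varphi'(t)$. This proves (3). The gradient bound follows from (6) and Lemma 2(1). □

The next lemma shows that every sufficiently good classifier lies in $U$.

**Lemma 3** *For each $\tau>0$ there is $\rho_\tau>0$ such that, for unit $\lambda$, the bounds $\rho(\lambda),\rho(\lambda^*)\le\rho_\tau$ imply $\|\lambda-\lambda^*\|\le\tau$.*

*Proof* Apply Lemma 1 to $\lambda^*$, with $\nu$ chosen so that $\lambda\cdot\bar x=a_0+a_1s+a_2(z-z_0)$. The linear map $\lambda\mapsto(a_0,a_1,a_2)$ on this three-dimensional space has norm at most $C$, and so does its inverse. The two classifiers disagree on a set of $f$-mass at most $2\rho_\tau$, hence on an area at most $C\rho_\tau$ of the disc. This area is a fixed continuous function of the direction of $(a_0,a_1,a_2)$, and it vanishes only at $(0,1,0)$. Compactness of the two-dimensional sphere completes the proof. □

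**Corollary 1** *For regular distributions satisfying (LC), there is $c>0$ such that every stationary point of $F_\beta$ with value at least $1-c$ is a positive multiple of $\lambda^*$.*

*Proof* Stationarity is invariant under affine changes of the features, so we may assume standard position. By Lemma 3, such a point $\mu$, once normalized, is as close to $\lambda^*$ as we wish. By (1) and (3),
$$-\mu^\perp\cdot\nabla F_\beta(\mu)\ge\big(\tfrac12-C\|\mu^\perp\|\big)\big(F^*-F_\beta(\mu)\big),$$
which is positive unless $\mu^\perp=0$. □

## 5 The weights

Put $\hat\theta=\beta\tilde F_\beta(\lambda)$. The instance-wise weights of Dimitroff et al. (2015) are
$$w_i=\begin{cases}\dfrac{1-\hat\theta}{\hat\theta}\,p_\lambda(1\mid x_i)&\text{if }y_i=1,\\[2mm] p_\lambda(0\mid x_i)&\text{if }y_i=0.\end{cases}\tag{11}$$
With these weights held fixed,
$$\nabla l^W(\lambda)=\hat\theta^{-1}\sum_i(y_i-\hat\theta)\,\sigma'(\lambda\cdot\bar x_i)\,\bar x_i .$$

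We use parameters of the form $\lambda=\mu/\varepsilon$. For a training set of size $m$, let
$$\hat G_j(\mu)=\frac1{\varepsilon m\pi}\sum_{i:y_i=j}\sigma'(\mu\cdot\bar x_i/\varepsilon)\,\bar x_i,\qquad\hat g=\hat\theta\hat G_0-(1-\hat\theta)\hat G_1 .$$
Then
$$\nabla l^W(\mu/\varepsilon)=-\frac{\varepsilon m\pi}{\hat\theta}\,\hat g(\mu).\tag{12}$$
By (2), the expectations of $\hat G_1$ and $\hat G_0$ are
$$G_1=-\mathbb E\nabla N(\mu+\varepsilon Le_0),\qquad G_0=\mathbb E\nabla P(\mu+\varepsilon Le_0).$$

**Lemma 4** *Under the assumptions of Proposition 1, let $\varepsilon\le c$ and*
$$m\ge\frac{Cd}{\pi\varepsilon^2}\log\frac d{\pi\varepsilon}.\tag{13}$$
*With probability at least $0.97$:*

1. *every event $E=\{Y=j,\ h_\lambda(X)=j'\}$ has empirical frequency within $\varepsilon(\pi+\Pr E)$ of $\Pr E$;*
2. *$\|\hat G_j(\mu)-G_j(\mu)\|\le\sqrt\varepsilon$ for $j=0,1$ and all $\mu\in U$.*

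*Proof* These events form a class of VC dimension $O(d)$. With probability $0.99$, the relative deviation inequalities (Boucheron et al. 2005, Sect. 5) bound all deviations by
$$C\sqrt{\Pr(E)\,d\log m/m}+Cd\log m/m .$$
Under (13), this gives item 1.

For item 2, fix $\mu\in U$ and a unit vector $v$. Put $W=\mathbb 1_{Y=j}\,\varepsilon^{-1}\sigma'(\mu\cdot\bar X/\varepsilon)\,v\cdot\bar X$. Lemma 1 and $\sigma'(a)\le e^{-|a|}$ give, for integers $k\ge2$,
$$\mathbb E|W|^k\le\pi(C/\varepsilon)^k\iint(1+|s|+|z|)^ke^{-c|s|/\varepsilon+C|s|-c|z|}\,ds\,dz\le\pi\varepsilon\,k!\,(C/\varepsilon)^k .$$
By Bernstein's inequality,
$$\Pr\big(|v\cdot(\hat G_j-G_j)|>\sqrt\varepsilon/4\big)\le2e^{-cm\pi\varepsilon^2}.$$

Each coordinate of $X$ has a log-concave density that is at least $c\pi$ somewhere in $[-1,1]$. By (F1) after rescaling, its mean and standard deviation are $O(1/\pi)$. Hence $\mathbb E\|\bar X\|^2\le Cd/\pi^2$. By Markov's inequality, with probability $0.99$ the maps $\hat G_j-G_j$ are Lipschitz with constant $Cd/(\pi^3\varepsilon^2)$. It suffices to take a union bound over nets for $\mu$ and $v$ of total size $(d/(\pi\varepsilon))^{Cd}$, which (13) permits. □

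We now show that the weighted likelihood gradient inherits (3).

**Proposition 2** *There is a constant $\tau>0$ such that, on the event of Lemma 4, every $\mu$ in $U'=\{1/2\le\mu\cdot\lambda^*\le2,\ \|\mu^\perp\|\le\tau\}$ satisfies $\hat\theta\ge\beta/4$ and*
$$\mu^\perp\cdot\hat g\ge\Delta(\mu)/4-C\varepsilon,\qquad\|\hat g\|\le C,\qquad|\lambda^*\cdot\hat g|\le C(\|\mu^\perp\|+\sqrt\varepsilon).\tag{14}$$

*Proof* Take $\tau\le t_0/6$. Put $\mu'=\mu+\varepsilon Le_0$ and
$$g=\theta G_0-(1-\theta)G_1=\mathbb E\nabla R(\mu').$$
Lemma 1(2) gives, for all real $a$,
$$\|\nabla N(\mu+ae_0)\|+\|\nabla P(\mu+ae_0)\|\le Ce^{C|a|}.\tag{15}$$
So $\|G_j\|\le C$, and the event $\varepsilon|L|>t_0/6$ contributes at most $C\varepsilon$ to $g$. Outside that event $\mu'\in U$, and Proposition 1 gives
$$\mu^\perp\cdot\nabla R(\mu')\ge\Delta(\mu')/2-C\varepsilon|L|\ge\Delta(\mu)/2-C\varepsilon|L| .$$
Scale invariance gives $\mu'\cdot\nabla R(\mu')=0$, and so $|\lambda^*\cdot\nabla R(\mu')|\le C\|\mu'^\perp\|$. Taking expectations,
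$$\mu^\perp\cdot g\ge\Delta/2-C\varepsilon,\qquad|\lambda^*\cdot g|\le C(\|\mu^\perp\|+\varepsilon).$$

By (15), $\mathbb EN(\mu')$ and $\mathbb EP(\mu')$ are within $C\varepsilon$ of $N(\mu)$ and $P(\mu)$. The bound in Lemma 4(1) is affine in $\Pr E$, so it can be averaged over $L$. Hence $|\tilde F_\beta(\mu/\varepsilon)-F_\beta(\mu)|\le C\varepsilon$, and (1) gives $|\hat\theta-\theta|\le C(\Delta+\varepsilon)$. With Lemma 4(2),
$$\|\hat g-g\|\le C(\sqrt\varepsilon+\Delta).$$

Since $\Delta\le C\|\mu^\perp\|$, the bound on $\hat\theta$ and the last two bounds in (14) follow. For the first bound, (3) gives
$$C\|\mu^\perp\|(\sqrt\varepsilon+\Delta)\le C\sqrt{\Delta\varepsilon}+C\tau\Delta\le\Delta/4+C\varepsilon$$
when $\tau$ is small. □

## 6 Algorithm

Step 4 below is the instance-wise iteration of Dimitroff et al. (2015), unchanged. We specify the coordinates, the starting point, the learning rate and the returned iterate.

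> **Algorithm 1** Global $F_\beta$ maximizer. Input: $2m$ examples, $\varepsilon$, $T$.
>
> 1. Transform the features affinely so that the target examples in the first half have mean zero and identity covariance. Train on the second half, which has $m_+$ target examples.
> 2. Fit the unweighted maximum entropy model. Any $\hat\lambda$ will do whose log-likelihood is at least the maximum over $\|\lambda\|\le1/\varepsilon$, minus 1.
> 3. Set $\lambda_0=\hat\lambda/(\varepsilon\|\hat\lambda\|)$.
> 4. For $n=0,\dots,T-1$, compute the weights (11) at $\lambda_n$ and set $\lambda_{n+1}=\lambda_n+(\varepsilon m_+)^{-1}\nabla l^W(\lambda_n)$.
> 5. Return the iterate whose classifier $h_{\lambda_n}$ has the largest training $F_\beta$.

After standardization, the cost is one convex fit and $T$ passes over the data.

**Theorem 1** *For each $\beta\in(0,1)$ there are $c_\beta,C_\beta>0$ with the following property. Assume (LC), $\pi\le1/2$ and $F^*\ge1-c_\beta$. Let $0<\varepsilon\le c_\beta$,*
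$$m\ge\frac{C_\beta\,d}{\pi\varepsilon^2}\log\frac d{\pi\varepsilon},\qquad T=\Big\lceil\frac{C_\beta}\varepsilon\log\frac1\varepsilon\Big\rceil .$$
*With probability at least $0.9$, Algorithm 1 returns a linear classifier with $F_\beta\ge F^*-C_\beta\varepsilon$.*

*Proof* It suffices to treat regular distributions, with success probability $0.95$ and slightly better constants. Indeed, add $\mathcal N(0,\delta^2I)$ noise to $X$ and let $\delta\to0$. The law of the sample converges in total variation, and $F_\beta$ converges uniformly over classifiers.

With probability $0.99$, Step 1 puts the distribution in standard position. This is because $Cd$ points from a log-concave law estimate its mean and covariance to any fixed relative accuracy and confidence (Adamczak et al. 2010). We condition on the first half of the sample, work in the new coordinates, and assume the event of Lemma 4.

*The starting point.* Let $M=(r+\varepsilon)^{-1/4}\le1/\varepsilon$. The negative log-likelihood of $M\lambda^*$ on one example is at most
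$$e^{-M|\lambda^*\cdot\bar x|}+M|\lambda^*\cdot\bar x|\,\mathbb 1\{h_{\lambda^*}(x)\ne y\}.$$
By Lemma 1(2), the first term has expectation at most $C\pi/M$. The misclassified examples have mass at most $C\pi r$, and their density is at most $\pi(p+f\mathbb 1_{s>0})$. By (4) and Cauchy–Schwarz, the second term has expectation at most $C\pi M\sqrt r$.

By Markov's inequality, with probability $0.99$ the training loss of $\hat\lambda$ is at most $Cm\pi(r+\varepsilon)^{1/4}+1$. Each training error costs at least $\log2$. Lemma 4(1) therefore gives
$$\rho(\hat\lambda)\le C(r+\varepsilon)^{1/4}.$$
Put $\mu_n=\varepsilon\lambda_n$. By Lemma 3, choosing $c_\beta$ small makes $\|\mu_0-\lambda^*\|$ smaller than any prescribed constant.

*Convergence of the algorithm.* By (12),
$$\mu_{n+1}=\mu_n-\eta_n\hat g(\mu_n),\qquad\eta_n=\frac{\varepsilon m\pi}{m_+\hat\theta_n}.$$
Lemma 4(1) gives $|m_+-m\pi|\le2\varepsilon m\pi$. So $c\varepsilon\le\eta_n\le C\varepsilon$ while $\mu_n\in U'$. Write $\delta_n=\|\mu_n^\perp\|$. For $\mu_n\in U'$, (14) and then (3) give
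$$\delta_{n+1}^2\le\delta_n^2-c\varepsilon\Delta(\mu_n)+C\varepsilon^2\le(1-c'\varepsilon)\delta_n^2+C\varepsilon^2.\tag{16}$$
If $\mu_0,\dots,\mu_{n-1}\in U'$ and $n\le T$, it follows that
$$\delta_n\le e^{-c\varepsilon n}\delta_0+C\sqrt\varepsilon.\tag{17}$$
The last bound in (14) then gives
$$|(\mu_n-\mu_0)\cdot\lambda^*|\le C\varepsilon\sum_{j<n}(\delta_j+\sqrt\varepsilon)\le C\delta_0+CT\varepsilon^{3/2}.$$

The constants in (16) and (17) do not depend on $T$. Fix $C_\beta$ so that (17) gives $\delta_n^2\le C\varepsilon$ at $n=T-\lceil1/\varepsilon\rceil$. Then take $c_\beta$ so small that the last two displays imply $\mu_n\in U'$. This is possible because $T\varepsilon^{3/2}\to0$ as $\varepsilon\to0$. By induction, all iterates stay in $U'$.

Summing the first inequality in (16) over the last $\lceil1/\varepsilon\rceil$ steps gives $\sum\Delta(\mu_n)\le C$. One of those iterates thus has $\Delta\le C\varepsilon$, and by (1) it has $F_\beta\ge F^*-C\varepsilon$. All iterates are accurate, so Lemma 4(1) puts their training $F_\beta$ within $C\varepsilon$ of the true value. Step 5 loses at most another $C\varepsilon$. □

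The output also nearly maximizes the expected $F_\beta$ of the population. By (2) and (15), its expected $F_\beta$ is within $C\varepsilon$ of its $F_\beta$. By (1), no mixture of linear classifiers exceeds $F^*$.

**Corollary 2** *Assume (LC) and $\pi\le1/2$. Suppose that the least misclassification error of a linear classifier satisfies $\mathrm{OPT}\le c\pi$, for a small absolute constant $c$. Run Algorithm 1 with $\hat\theta=1/2$, select by training error, and take $\varepsilon,m,T$ as in Theorem 1, with absolute constants. With probability at least $0.9$, the output has error at most $\mathrm{OPT}+C\pi\varepsilon$.*

*Proof* Take $\theta=1/2$ and $r=\mathrm{OPT}/(2\pi)$, and let $\lambda^*$ minimize the error. Proposition 1 uses only that $\lambda^*$ minimizes $R$ with value $r$ and that $\theta$ is bounded away from 0 and 1. The remaining proofs apply with $\hat\theta=\theta$. □

## 7 Limits and merits of the weighted maximum likelihood

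We first compare the instance-wise weights with the two usual baselines.

**Proposition 3** *For each $\beta$ there are planar distributions satisfying (LC) and $\pi\le1/2$, with $F^*$ arbitrarily close to 1, that have the following property. For every fixed pair of positive class weights, the population weighted maximum likelihood model has $F_\beta<F^*$, even with its best acceptance threshold.*

*Proof* Let $X=(s,z)$ be uniform on $[-1,1]^2$. For small $a>0$, let $Y=1$ on $\{s>0\}$ except in the corner $K=\{s+z>2-a\}$. The classifier $\mathbb 1_{s>0}$ errs only on $K$. Any classifier that is at least as good has error $O(a^2)$. Its boundary is then close to $s=0$, so it also errs on all of $K$. Hence $\mathbb 1_{s>0}$ is the unique optimum.

The classes are not separable, so the log-likelihood with class weights $w_0,w_1$ has a finite maximizer $\lambda$. Suppose its $z$-coefficient were zero. By symmetry, the derivative in that coefficient would be
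$$-\frac14\int_Kz\,\big[w_1(1-\sigma(\lambda\cdot\bar x))+w_0\,\sigma(\lambda\cdot\bar x)\big]\,dx<0,$$
a contradiction. So no translate of the fitted hyperplane is optimal. The best translate exists by continuity. □

Next we show that the assumptions are needed. A statistical query algorithm (Kearns 1998) asks for expectations of functions $\psi(x,y)\in[0,1]$ and receives them up to an additive tolerance.

**Proposition 4** *Let $\beta=1/2$ and $\pi\le1/2$, and fix $c>0$. Consider any one of the following families:*

* *(A) $f$ is log-concave and $F^*\ge1-c$;*
* *(B) $p$ and $q$ are log-concave and $F^*\ge1-c$;*
* *(C) $f$ and $p$ are log-concave.*

*For each integer $k\ge1$ there is $\varepsilon_k>0$ such that the following holds for large $d$. An algorithm with tolerance $2d^{-k/8}$ that attains $F^*-\varepsilon_k$ with probability $1/2$ throughout the family needs $2^{\Omega(\sqrt d)}$ queries. This is true even if its output need not be linear and $\pi$ is a fixed constant.*

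*Proof* Let $X=(s,z)$, where $z\sim\mathcal N(0,I_{d-1})$ is independent of $(s,Y)$. Write $\phi$ for the standard normal density and $\eta(s)=\Pr(Y=1\mid s)$. For any classifier $h$ and any $\theta\in(0,1)$,
$$F_{1/2}(h)-2\theta=\frac{2\,\big(\mathbb E[(Y-\theta)h]-\theta\pi\big)}{\mathbb Eh+\pi}.\tag{18}$$
We choose a reference law for $(s,Y)$ as follows, with densities given up to a common factor.

* (A) The marginal is $\phi$. On $s<0$, $0<s<a$ and $s>a$, the posterior $\eta$ equals $0$, $\theta$ and $1$ respectively.
* (B) The target class has density $\theta\phi\,\mathbb 1_{s>0}$, and the other class has density $(1-\theta)\phi\,\mathbb 1_{s<a}$.
* (C) The marginal is $\phi(s)\min\{1,\theta^{s-1}\}\mathbb 1_{s<2}$, the target class has density $\theta\phi\,\mathbb 1_{0<s<2}$, and $a=1$.

In each case the intermediate value theorem gives $\theta\in(0,1/2)$ with $\mathbb E(\eta-\theta)_+=\theta\pi$, and then $\pi\le1/2$. By (18), the best value over all classifiers is $2\theta$. In (A) and (B) it tends to 1 as $a\to0$, and we fix $a$ so that $2\theta\ge1-c$. On the strip $0<s<a$ we have $\eta=\theta$, and both class densities are multiples of a Gaussian. To the left of the strip $\eta<\theta$, and to the right $\eta>\theta$.

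Choose smooth functions $\chi,\omega$ supported in $[-1,1]$ such that
$$\int\chi=1,\qquad\int_0^\infty\omega=1,\qquad\int x^j\omega(x)\,dx=0\quad(0\le j<k).$$
The $k$th derivative of a suitable bump function serves as $\omega$. For a unit vector $v\in\mathbb R^{d-1}$, put $\zeta=v\cdot z$ and
$$H(s,\zeta)=t^3\,\chi\Big(\frac{s-a/2}t\Big)\,\omega\Big(\frac{s-a/2}t-\zeta\Big).$$
Add $H$ to the joint density of $(s,\zeta,Y=1)$ and subtract it from that of $(s,\zeta,Y=0)$. Keep the other coordinates independent and Gaussian, and call the resulting law $Q_v$.

This changes neither $\pi$ nor the marginal of $X$. For small $t$, the function $H$ is supported inside the strip, within $|\zeta|\le2$, and has $C^2$ norm $O(t)$. Positivity and the required log-concavity are therefore preserved.

Consider the linear classifier $h_v=\mathbb 1\{s-a/2>t\zeta\}$. Under the reference law, $\mathbb E[(Y-\theta)h_v]$ is at least $\theta\pi-2e^{-a^2/(8t^2)}$. The perturbation adds exactly $t^4$. Fix $t$ small, independently of $d$. By (18), $F^*\ge2\theta+t^4/2$ under every $Q_v$.

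Let $D_v$ be $H$ divided by the marginal density of $(s,\zeta)$, viewed as an element of $L^2$ of the law of $X$. Then $|D_v|\le1$. For each $s$, its Hermite expansion in $\zeta$ has no terms of degree below $k$. Hence $|\langle D_v,D_{v'}\rangle|\le|v\cdot v'|^k$.

Choose $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value, and let $\tau=2d^{-k/8}$. Passing from the reference law to $Q_v$ changes a query by $\langle\psi(\cdot,1)-\psi(\cdot,0),D_v\rangle$. Suppose this exceeds $\tau$ in absolute value for $n$ of the vectors. Cauchy–Schwarz applied to the signed sum of those $D_v$ gives
$$n^2\tau^2\le n+n^2d^{-k/4},\qquad\text{so}\quad n\le d^{k/4}.$$

Draw $v$ uniformly from the chosen vectors, answer all queries according to the reference law, and count the output $h$ as one further query. Unless there are $2^{\Omega(\sqrt d)}$ queries, with probability $1-o(1)$ all answers are valid for $Q_v$ and $|\langle h,D_v\rangle|\le\tau$. By (18), $F_{1/2}(h)\le2\theta+2\tau/\pi$ under $Q_v$. The claim follows with $\varepsilon_k=t^4/4$. □

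As $k$ is arbitrary, none of the three families admits a statistical query algorithm whose number of queries and inverse tolerance are polynomial in $d$ and $1/\varepsilon$.

## 8 Conclusions and future work

The main result is that adaptively weighted maximum likelihood maximizes $F_\beta$ globally over linear classifiers, provided that the features and a minority target class are log-concave and the optimum is close enough to 1. The number of weighted steps depends on neither the dimension nor the class imbalance. Thresholds and fixed class weights can miss this optimum.

We have not computed $c_\beta$, and the value given by our proof is small. Proposition 4(C) shows that some restriction on $F^*$ is necessary for statistical query algorithms, and it would be useful to locate the true threshold. We do not claim that the dependence of the sample size on $\varepsilon$ is optimal. Averaged $F$ measures for multi-class models, where the decision regions are polyhedra, remain to be treated.

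## References

Adamczak, R., Litvak, A., Pajor, A., & Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the AMS*, *23*, 535–561.

Anderson, T. W., & Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics*, *33*, 420–431.

Awasthi, P., Balcan, M.-F., & Long, P. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, *63*(6).

Bao, H., & Sugiyama, M. (2020). Calibrated surrogate maximization of linear-fractional utility in binary classification. In: AISTATS.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, *9*, 323–375.

Diakonikolas, I., Kane, D., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: FOCS.

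Diakonikolas, I., Kontonis, V., Tzamos, C., & Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. In: COLT.

Diakonikolas, I., Kane, D., Pittas, T., & Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In: COLT.

Diakonikolas, I., Kane, D., & Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Dimitroff, G., Georgiev, G., Toloşi, L., & Popov, B. (2015). Efficient F measure maximization via weighted maximum likelihood. *Machine Learning*, *98*, 435–454.

Frei, S., Cao, Y., & Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. In: ICML.

Hardt, M., Ma, T., & Recht, B. (2018). Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, *19*.

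Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, *60*, 505–531.

Jansche, M. (2005). Maximum expected F-measure training of logistic regression models. In: HLT/EMNLP.

Ji, Z., Ahn, K., Awasthi, P., Kale, S., & Karp, S. (2022). Agnostic learnability of halfspaces via logistic loss. In: ICML.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*, 983–1006.

Koyejo, O., Natarajan, N., Ravikumar, P., & Dhillon, I. (2014). Consistent binary classification with generalized performance metrics. In: NIPS.

Lagoa, C., Li, X., & Sznaier, M. (2005). Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization*, *15*, 938–951.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, *30*, 307–358.

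Mao, A., Mohri, M., & Zhong, Y. (2025). Principled algorithms for optimizing generalized metrics in binary classification. In: ICML.

Meyer, M., & Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata*, *37*, 327–337.

Parambath, S. P., Usunier, N., & Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. In: NIPS.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, *34*, 335–343.

Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
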